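# The Size of Linear Descriptions for the Nonpreemptive Unit-time Open Shop with a Prescribed Completion Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng and Shakhlevich described the unit-time open shop with $n$ jobs, $m$ machines and a prescribed order of job completions by fewer than $2n$ linear inequalities. The integer points of their polyhedron represent nonpreemptive schedules, but its vertices may be fractional. We determine, up to a constant factor in the exponent, how many inequalities are needed to describe its integer hull when auxiliary variables are allowed. For all $n\ge m\ge2$ the answer is $\big(n(2m/k)^k\big)^{\Theta(1)}$, where $k=\min\{m,\lfloor n/m\rfloor\}$. For $n=m^2$ this is $2^{\Theta(\sqrt n)}$. The bounds use no complexity assumption. We also show that minimizing the total weighted completion time of a nonpreemptive schedule is strongly NP-hard when the completion order is prescribed and $m$ is part of the input.

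*Keywords:* Open shop scheduling; Scheduling polyhedra; Integer hull; Extension complexity

## 1 Introduction

In a unit-time open shop, each of $n$ jobs spends one time unit on each of $m$ machines, in any order. Two operations cannot overlap if they share a job or a machine. Let $C_i$ be the completion time of job $i$. We study the schedules with $C_1\le C_2\le\dots\le C_n$. Nonpreemptive schedules are taken to have integer starting times, since rounding these times down preserves feasibility and the order.

The polyhedral study of scheduling goes back to Balas [3]. Queyranne and Schulz [15] treated unit jobs on parallel machines. For the unit-time open shop, Cheng and Shakhlevich [6] combined results of [4, 5, 9] to obtain a small polyhedron $\mathcal P$ that describes the preemptive problem with a prescribed order. They observed that $\mathcal P$ is not integral. To solve the nonpreemptive problem with convex costs, they dropped the order inequalities and worked with a larger, integral polyhedron, relying on the objective to restore the order.

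Our aim is to find out whether their description can be made exact for nonpreemptive schedules, perhaps with additional variables such as time-indexed ones. In general this requires exponentially many inequalities. We prove a lower bound for every pair $n\ge m\ge 2$ and construct a formulation that matches it up to a polynomial.

Our lower bound uses the correlation polytope, whose descriptions were shown to be exponentially large by Fiorini et al. [7] and by Kaibel and Weltge [10]. The closest scheduling work is that of Tiwary, Verdugo and Wiese [16]. They give bounds of $2^{\Omega(n/\log n)}$ and $2^{\Omega(n)}$ for the assignment and configuration polytopes of makespan scheduling. Those polytopes record which machine processes which job, whereas ours records only the sorted completion times of identical jobs. We know of no earlier superpolynomial bound for it. As for upper bounds, the treewidth method of Kolman and Koutecký [11], applied to the partial sums of the completion times, gives size $n^{O(k)}$. Reaching the lower bound in all cases requires a further idea, namely a dynamic program whose order of computation depends on the schedule.

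Several ingredients are borrowed. Propagating variables along the rows and columns of a grid follows Marx [14] and Aboulker et al. [1]. We also use chip-firing on a line [2], standard criteria for majorization [12], and the passage from dynamic programs to linear programs [13]. The sweep in the Appendix is akin to the ordering of rectangles by Guibas and Yao [8].

Section 2 states the main theorem. Section 3 studies the faces of $\mathcal P$ and derives the lower bound. Section 4 proves NP-hardness and the upper bound, and Section 5 concludes.

## 2 The integer hull of the scheduling polyhedron

For $n\ge m\ge 2$, the polyhedron $\mathcal P=\mathcal P(n,m)$ of [6] is given by

$$
m\le C_1\le\dots\le C_n,\qquad \sum_{i=\mu-m+1}^{\mu}C_i\ge\mu m,\quad \mu=m,\dots,n. \tag{1}
$$

The inequality for $\mu=m$ is redundant but convenient. Let $\mathcal Q=\mathcal Q(n,m)$ be the convex hull of the integer points of $\mathcal P$.

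The *extension complexity* $\operatorname{xc}(\mathcal Q)$ is the least number of inequalities in a system of linear equations and inequalities whose solution set has $\mathcal Q$ as an affine image. It does not increase on passing to a face or an affine image. For a polyhedron containing no line, it is at least the dimension.

We use two published results.

**Result A** ([6], Result B and Theorems 1 and 2) *A nondecreasing vector $\mathbf C$ belongs to $\mathcal P$ if and only if some preemptive schedule completes every job $i$ by time $C_i$. If $\mathbf C$ is integer, the schedule can be chosen nonpreemptive.*

**Result B** ([10]) *The correlation polytope $\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^N\}$ has extension complexity at least $1.5^N$.*

Throughout, $k=\min\{m,\lfloor n/m\rfloor\}$, and logarithms are binary unless a base is shown.

**Theorem 1** *There are absolute constants $\gamma_1,\gamma_2>0$ such that, for all $n\ge m\ge2$,*

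$$
\big(n(2m/k)^k\big)^{\gamma_1}\le \operatorname{xc}(\mathcal Q(n,m))\le\big(n(2m/k)^k\big)^{\gamma_2}.
$$

The two inequalities are proved in Sections 3.3 and 4.4.

**Corollary 1**

1) *The maximum of $\operatorname{xc}(\mathcal Q(n,m))$ over $2\le m\le n$ is $2^{\Theta(\sqrt n)}$.*
2) *On a family of pairs $(n,m)$, the extension complexity is polynomial in $n$ if and only if $\min\{m/\log n,\ n/m\}$ is bounded.*

**Proof.** 1) We have $k\log(2m/k)=O(\sqrt{km})$ and $km\le n$. The choice $m=\lfloor\sqrt n\rfloor$ attains this order.

2) Sufficiency holds because $k\log(2m/k)$ is both $O(m)$ and $O((n/m)\log n)$. Conversely, let $k\log(2m/k)\le c\log n$, so that $k\le c\log n$. If $k=m$ we are done. Otherwise $2m/k\ge n/k^2\ge\sqrt n$ for large $n$, and hence $\lfloor n/m\rfloor=k\le2c$. ■

## 3 Faces of the scheduling polyhedron

### 3.1 Completion times as moving tokens

Denote the slacks in (1) by

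$$
\delta_\mu=C_{\mu+1}-C_\mu,\qquad s_\mu=\sum_{i=\mu-m+1}^{\mu}C_i-\mu m .
$$

Since $s_{\mu+1}-s_\mu=C_{\mu+1}-C_{\mu+1-m}-m$, we have

$$
\delta_\mu-\delta_{\mu-m}=s_{\mu-1}-2s_\mu+s_{\mu+1},\qquad m<\mu<n. \tag{2}
$$

We read (2) as a rule for moving tokens among the *sites* $0,\dots,m-1$.

A *program* consists of a starting site $c_0\in\{1,\dots,m-1\}$ and $R$ rounds. Each round specifies disjoint intervals of sites, called *chambers*, and a set of *permitted* sites in each chamber. A *run* is a sequence $T_0,\dots,T_R$ of multisets of sites. Here $T_0$ consists of $m$ tokens at $c_0$, and round $r$ leads from $T_{r-1}$ to $T_r$ under three rules:

- nothing changes outside the chambers;
- in each chamber, the number of tokens and the sum of their positions are preserved;
- after the round, the tokens in a chamber occupy permitted sites.

A run is *spreading* if, in every chamber of every round, no new token lies strictly between the leftmost and the rightmost old token.

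Given a program, put $n_0=(R+2)m-c_0$ and $\langle r,c\rangle=(r+1)m+c-c_0$. Define a face $\mathcal F$ of $\mathcal P(n_0,m)$, possibly empty, by the following equations:

(F1) $s_\mu=0$ for $m\le\mu\le n_0$, unless $\mu=\langle r,c\rangle$ with $c$ an interior site of a chamber of round $r$;

(F2) $\delta_{\langle r,c\rangle}=0$ whenever $c$ lies in a chamber of round $r$ and is not permitted.

**Lemma 1** *For an integer point of $\mathcal F$, let $T_r$ have $\delta_{\langle r,c\rangle}$ tokens at site $c$. This defines an injective map from the integer points of $\mathcal F$ to the runs, and its image contains every spreading run.*

**Proof.** Sites $0$ and $m-1$ are never interior. In particular, (F1) gives $s_\mu=0$ for $m\le\mu\le2m-c_0$. Within $\mathcal P$ this means

$$
C_1=\dots=C_m=m,\qquad C_{m+1}=\dots=C_{2m-c_0}=2m. \tag{3}
$$

Thus $T_0$ is as required, and the multisets $T_r$ determine $\mathbf C$.

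To *fire* a site is to subtract two tokens from it and add one to each neighbour. By (2), the net effect of round $r$ is to fire each site $c$ exactly $s_{\langle r,c\rangle}$ times. Only interior sites of chambers fire, which gives the first two rules. The third is (F2).

Conversely, take a spreading run, and define a nondecreasing integer vector $\mathbf C$ by (3) and the token counts. With $x^+=\max\{x,0\}$, put

$$
\sigma_r(c)=\sum_{x\in T_r}(c-x)^+-\sum_{x\in T_{r-1}}(c-x)^+ .
$$

By the second rule, a chamber contributes zero unless $c$ is interior to it. Hence $\sigma_r$ vanishes at $-1,0,m-1,m$. Its second difference at $c$ is the change in the number of tokens at $c$. Starting from (3), recurrence (2) now gives $s_{\langle r,c\rangle}=\sigma_r(c)$ for $1\le r\le R$ and $-1\le c\le m$. So (F1) and (F2) hold.

It remains to check that $\sigma_r(c)\ge0$. Fix a nonempty chamber. Let $A$ be the affine function that agrees with the convex function $x\mapsto(c-x)^+$ at the two extreme old tokens, or a supporting line there if they coincide. Then $A(x)\ge(c-x)^+$ at the old tokens, and $A(x)\le(c-x)^+$ at the new ones. The sum of $A$ over the tokens is preserved, so the contribution of the chamber is nonnegative. ■

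For example, let $m=4$ and $c_0=1$, and take one round with chamber $[0,2]$ and permitted sites $0$ and $2$. The only run puts two tokens on each of these sites. It corresponds to $\mathbf C=(4,4,4,4,8,8,8,10,10,12,12)$.

### 3.2 Encoding pairwise constraints

Let $\kappa\ge2$, let $\Sigma$ be a set of size $d\ge2$, and let $E_{ij}\subseteq\Sigma^2$ for $1\le i,j\le\kappa$. Put

$$
X=\{x\in\Sigma^\kappa:(x_i,x_j)\in E_{ij}\text{ for all }i,j\}.
$$

**Theorem 2** *For every $m\ge20\kappa d^6$ one can construct, in time polynomial in $m$, a program with $n_0\le5\kappa m$ such that:*

1) *the integer points of $\mathcal F$ are in bijection with $X$;*
2) *under this bijection, for all $i,j$ and $a\in\Sigma^2$, the indicator of $(x_i,x_j)=a$ is a linear function of $\mathbf C$.*

**Proof.** We may assume that each $E_{ii}$ contains only pairs of equal elements. Put $q=d^2$ and $D=q^3$, and identify $\Sigma^2$ with $\{0,\dots,q-1\}$.

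Let $H_{ij}$ consist of the pairs $(b,a)$ such that $a\in E_{ij}$ and $b\in\Sigma^2$ has the same first component as $a$. For $j=1$, require $b=0$ instead of this agreement. Define $V_{ij}$ in the same way with second components, requiring $b=0$ instead for $i=1$. Set $a_{ij}=0$ when $ij=0$. Then $a_{ij}=(x_i,x_j)$ defines a bijection between $X$ and the arrays satisfying

$$
(a_{i,j-1},a_{ij})\in H_{ij},\qquad(a_{i-1,j},a_{ij})\in V_{ij},\qquad 1\le i,j\le\kappa. \tag{4}
$$

We construct a program whose runs correspond to these arrays and are all spreading. Choose $K\in\{2\kappa,2\kappa+1\}$ of the same parity as $m$, and put

$$
c_0=\lceil K/2\rceil,\qquad c_1=\lceil m/2\rceil,\qquad e_t=c_1+4D(2t-K-1),\quad t=1,\dots,K.
$$

Since $m\ge20\kappa D$, we have $[e_1-2D,\,e_K+2D]\subseteq[2,m-1]$.

*Phase 1: isolating $K$ tokens.* The first round has the single chamber $[0,c_1]$.

For even $m$, permit the sites $0$ and $c_1$. Preservation of the sum forces $mc_0/c_1=K$ tokens onto $c_1$.

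For odd $m$, permit $0$, $1$ and $c_1$. If $\alpha$ tokens go to $c_1$ and $\beta$ go to $1$, then $\alpha c_1+\beta=mc_0$ and $0\le\beta\le m-\alpha$. Hence

$$
2c_0-2<\frac{m(c_0-1)}{c_1-1}\le\alpha\le\frac{mc_0}{c_1}<2c_0 .
$$

The unique solution is $\alpha=K$, $\beta=c_1-c_0$.

The tokens at $0$ and $1$ take no further part.

*Phase 2: separating them.* For $t=1,\dots,K-1$, use a round with the single chamber $[e_t,\,c_1+4Dt]$, in which only the endpoints are permitted. Inductively, this chamber holds $K-t+1$ tokens, all at $c_1+4D(t-1)$. The unique outcome is one token at $e_t$ and $K-t$ tokens at $c_1+4Dt$. At the end there is one token at each of $e_1,\dots,e_K$.

In both phases the old tokens of a chamber share one site, so the spreading condition holds.

*Phase 3: choosing the array.* For $0\le i,j\le\kappa$ define

$$
y_{ij}(a)=D\min\{i,j\}+\theta_{j-i}\,a,\qquad \theta_\rho=q^{\,\rho\bmod3}.
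$$

This phase has $2\kappa-1$ rounds. For $1\le i,j\le\kappa$, put $t=\kappa+j-i$ and give round $i+j-1$ of the phase the chamber $[e_t-2D,\,e_{t+1}+2D]$. Its permitted sites are

$$
\begin{aligned}
L_{ij}(b,a)&=e_t+y_{i,j-1}(b)-y_{ij}(a), &&(b,a)\in H_{ij},\\
M_{ij}(b,a)&=e_{t+1}+y_{ij}(a)-y_{i-1,j}(b), &&(b,a)\in V_{ij}.
\end{aligned}
$$

They lie at distance less than $2D$ from $e_t$ and $e_{t+1}$, respectively. The values of $t$ within one round differ by at least two, and $e_{t+1}-e_t=8D$, so the chambers are disjoint.

We show by induction on the rounds that the outcomes in chamber $(i,j)$ are exactly the pairs of sites

$$
L_{ij}(a_{i,j-1},a_{ij}),\qquad M_{ij}(a_{i-1,j},a_{ij}),
$$

where $a_{ij}$ satisfies (4) and the other entries were chosen earlier. Write $y_{ij}$ for $y_{ij}(a_{ij})$. Before its round, the chamber holds exactly two tokens, at

$$
e_t+y_{i,j-1}-y_{i-1,j-1}\qquad\text{and}\qquad e_{t+1}+y_{i-1,j-1}-y_{i-1,j}.
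$$

Indeed, the first was placed by chamber $(i,j-1)$ if $j>1$, and is still at $e_t$ if $j=1$. The second was placed by chamber $(i-1,j)$ if $i>1$, and is still at $e_{t+1}$ if $i=1$.

The sum of these positions differs from $e_t+e_{t+1}$ by less than $4D$. Two sites of type $L$, or two of type $M$, would give a difference greater than $4D$. The new tokens therefore occupy sites $L_{ij}(b,a)$ and $M_{ij}(b',a')$. The sum is preserved exactly when

$$
\theta_{j-i-1}(b-a_{i,j-1})+\theta_{j-i}(a'-a)+\theta_{j-i+1}(a_{i-1,j}-b')=0 .
$$

The multipliers are $1,q,q^2$ in some order, and each bracket has absolute value less than $q$. Hence the equation holds only when all three brackets vanish. This completes the induction.

Both tokens move outwards, by $y_{ij}-y_{i-1,j-1}>0$, so every run is spreading. The map $L_{ij}$ is injective, because $b$ and $a$ are multiplied by different powers of $q$. Thus different arrays give different runs, and Lemma 1 yields 1).

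The indicator of $a_{ij}=a$ equals the total number of tokens on the sites $L_{ij}(b,a)$, $(b,a)\in H_{ij}$, after the round of chamber $(i,j)$. This is a sum of slacks $\delta_\mu$, which proves 2).

Finally, $R=K+2\kappa-1\le4\kappa$, so $n_0\le(4\kappa+2)m\le5\kappa m$. ■

### 3.3 The lower bound

**Proof of the lower bound in Theorem 1.** The polyhedron $\mathcal Q$ has dimension $n$ and contains no line, so $\operatorname{xc}(\mathcal Q)\ge n$. This suffices for $k<2560$, since then $k\log(2m/k)=O(\log n)$.

For $k\ge2560$, put

$$
\kappa=\lfloor k/1280\rfloor,\qquad \ell=1+\lfloor\log_{64}(m/k)\rfloor,\qquad \Sigma=\{0,1\}^\ell .
$$

Then $20\kappa|\Sigma|^6\le m$ and $5\kappa m\le n$. Apply Theorem 2 with $X=\Sigma^\kappa=\{0,1\}^{\kappa\ell}$.

The product of a bit of $x_i$ and a bit of $x_j$ is a sum of indicators from part 2), so it is linear in $\mathbf C$. The convex hull of the integer points of $\mathcal F$ is a face of $\mathcal Q(n_0,m)$, and it therefore maps linearly onto the correlation polytope of order $\kappa\ell$.

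Moreover, $\mathcal Q(n_0,m)$ is a coordinate projection of $\mathcal Q(n,m)$, because an integer solution of (1) can be extended by large equal components. Result B gives

$$
\operatorname{xc}(\mathcal Q(n,m))\ge1.5^{\kappa\ell}=(2m/k)^{\Omega(k)} .
$$

Taking the geometric mean with the bound $n$ completes the proof. ■

## 4 Complexity and a matching formulation

### 4.1 Total weighted completion time

Without a prescribed order, the problem $O|p_{ij}=1|\sum w_iC_i$ is solved by sorting the weights (see [6]). With a prescribed order and preemption, it is a linear program over $\mathcal P$. The remaining case is hard.

**Theorem 3** *With $m$ part of the input, minimizing $\sum w_iC_i$ over nonpreemptive unit-time open shop schedules with $C_1\le\dots\le C_n$ is strongly NP-hard, even for integer weights between $1$ and $2m+1$.*

**Proof.** We reduce from the problem of deciding whether a graph on $d$ vertices has a clique of size $\kappa$. Apply Theorem 2 with $\Sigma$ the vertex set, $E_{ii}$ the equality relation, $E_{ij}$ the adjacency relation for $i\ne j$, and $m=20\kappa d^6$. Define the weights and a number $W$ by the identity

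$$
\sum_{i=1}^{n_0} w_iC_i-W=2\sum_{\text{(F1)}}s_\mu+\sum_{\text{(F2)}}\delta_\mu .
$$

The first sum on the right includes $\mu=m$ and $\mu=\langle r,0\rangle$ for $r=1,\dots,R+1$. Hence each $C_i$ occurs in between $1$ and $m$ of its terms. Its coefficient in the second sum is $-1$, $0$ or $1$. Thus $1\le w_i\le2m+1$.

A schedule of cost at most $W$ gives an integer point of $\mathcal F$, and hence a clique. Conversely, a clique gives an integer point $\mathbf C\in\mathcal F$. By Result A, some nonpreemptive schedule meets the deadlines $\mathbf C$. It still meets them after the identical jobs are renamed in completion order, and its cost is then at most $W$. ■

These positive weights can be formed for any program. They show that the integer points of $\mathcal F$ are undominated in $\mathcal P$, so each is the exact completion vector of a schedule. Consequently the lower bound of Theorem 1 also holds for the convex hull of the exact ordered completion vectors. Both bounds hold for the dominant $\mathcal Q+\mathbb R^n_+$, which that hull shares with $\mathcal Q$.

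### 4.2 A change of variables

Let $\mathcal S$ be the set of integer points of $\mathcal P$ with $C_n\le n+m$.

**Lemma 2** $\mathcal Q=\operatorname{conv}\mathcal S+\{\mathbf t:0\le t_1\le\dots\le t_n\}$.

**Proof.** The cone is generated by the vectors $(0,\dots,0,1,\dots,1)$, and adding them preserves (1). This gives one inclusion.

For the other, take an integer $\mathbf C\in\mathcal P$ and put $\hat C_i=\min\{C_i,n+m\}$. Then $\mathbf C-\hat{\mathbf C}$ lies in the cone. We check the sum inequalities for $\hat{\mathbf C}$ by induction on $\mu$, the case $\mu=m$ being clear. If $\hat C_\mu=C_\mu$, the sum is unchanged. If $\hat C_{\mu-m}>n$, all its terms exceed $\mu$. Otherwise it exceeds the preceding sum by $\hat C_\mu-\hat C_{\mu-m}\ge m$. ■

Call an integer vector with $0\le C_1\le\dots\le C_n\le n+m$ a *candidate*. Its numbers $v_i=C_i+i$ satisfy $1\le v_1<\dots<v_n\le2n+m$. For integer $u$ define

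$$
G(u)=\sum_{i=1}^n(u-v_i)^+,\qquad \nu(u)=G(u+1)-G(u)=|\{i:v_i\le u\}|,
$$

$$
g(u)=G(u)+\sum_{j=0}^{m-1}(u+j)^+-G(u+2m).
$$

Put $\lambda=\lceil m/k\rceil$, so that $1\le\lambda\le m$.

**Lemma 3** *Every candidate $\mathbf C$ has the following properties.*

1) *$\mathbf C\in\mathcal S$ if and only if $g\ge0$ on $\mathbb Z$. It suffices to check $-2m\le u\le3n$.*
2) *If $0<b-a\le\lambda$ and $g(a),g(b)\ge\lambda^2$, then $g\ge0$ on $[a,b]$.*
3) *If $\mathbf C\in\mathcal S$ and $g(a)<\lambda^2$, then $0\le g(u)\le6\lambda^2$ for $|u-a|\le\lambda+1$.*
4) *If $\mathbf C\in\mathcal S$, then $g(u)\ge\lambda^2$ for $u\ge4n$.*

**Proof.** Set $C_i=0$ and $v_i=i$ for $1-m\le i\le0$. Let $v'_i=v_{i-m}+2m$ for $1\le i\le n+m$. Since $v_i-v'_i=C_i-C_{i-m}-m$, system (1) is equivalent to

$$
\sum_{i=1}^\mu v_i\ge\sum_{i=1}^\mu v'_i,\qquad\mu=1,\dots,n. \tag{5}
$$

Both sequences increase, so

$$
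g(u-2m)=\max_{0\le\mu\le n+m}\sum_{i=1}^\mu(u-v'_i)-\max_{0\le\mu\le n}\sum_{i=1}^\mu(u-v_i).
$$

Thus (5) implies $g\ge0$. Conversely, for $u=v'_\mu$ the first maximum is attained at $\mu$, so $g(u-2m)\ge0$ implies inequality $\mu$ of (5).

Further, $g(u)=0$ for $u\le-2m$, and $g(u+1)=g(u)+m$ for $u\ge2n+m$. This proves 1) and 4).

The numbers $v_{1-m},\dots,v_n$ are distinct, so all second differences of $g$ are at most $1$. Hence $g(u)+(u-a)(b-u)/2$ is concave, which gives 2). Summing second differences gives $g(a+t)+g(a-t)\le2g(a)+t^2$. Together with $g\ge0$, this yields 3). ■

### 4.3 Formulations from verification procedures

We use the variables $z(u)=(G(u),\nu(u))$, with the boundary values $z(u)=(0,0)$ for $u\le0$ and $\nu(u)=n$ for $u\ge2n+m$. The candidates correspond exactly to the sequences that satisfy the *step conditions*

$$
G(u)=G(u-1)+\nu(u-1),\qquad \nu(u)-\nu(u-1)\in\{0,1\}.
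$$

The vector $\mathbf C$ is a sum of contributions of the steps. If $\nu$ increases at $u$, that step contributes $u-\nu(u)$ to coordinate $\nu(u)$. Otherwise it contributes nothing. The *sign condition* $g(u)\ge0$ involves only $z(u)$ and $z(u+2m)$.

A *verification* is a sequence of operations of four kinds:

- guess and store a value, consistent with the boundary values, for a variable never guessed before;
- confirm a step or sign condition whose variables are stored and satisfy it;
- take a *shortcut*, which confirms all sign conditions with $a\le u<b$, provided that $0<b-a\le\lambda$ and the stored values give $g(a),g(b)\ge\lambda^2$;
- erase a stored variable.

A *state* records the set of variables guessed so far, the set of confirmed conditions, and the stored variables with their values. Every operation must change the state, and the initial state is empty. A state is *accepting* if the step conditions for $1\le u\le6n$ and the sign conditions for $-2m\le u\le3n$ are confirmed.

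**Lemma 4** *Suppose that each $\mathbf C\in\mathcal S$ has a verification that guesses its own values $z(u)$ and ends in an accepting state. If these verifications use at most $Z$ states altogether, then $\operatorname{xc}(\mathcal Q)\le Z^2+n$.*

**Proof.** Form the digraph of the states and operations used, and join the accepting states to a new sink. This digraph is acyclic and has at most $Z^2$ arcs. Label each arc that confirms a step condition by the contribution of that step, and label all other arcs by zero.

Consider any path from the empty state to the sink. It guesses each variable at most once, so its values for $u\le6n$ are those of a single candidate. Its labels sum to that candidate. A shortcut with $a\le3n$ reads only variables with $u\le6n$, and is therefore correct by Lemma 3(2). By Lemma 3(1), the candidate belongs to $\mathcal S$.

Every point of $\mathcal S$ arises from such a path. Hence $\operatorname{conv}\mathcal S$ is a linear image of the unit-flow polytope of the digraph, which needs one inequality per arc. Lemma 2 adds $n$ inequalities. ■

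### 4.4 The upper bound

If $k=m$, we verify from left to right and keep the last $2m+1$ variables. Their values are determined by the first of them and $2m$ bits. This gives $Z\le n^{O(1)}4^m$, as Theorem 1 requires.

From now on let $k=\lfloor n/m\rfloor$. Put $B=2k$ and

$$
u_j=\lfloor jm/k\rfloor-2m,\qquad j\ge0 .
$$

Then $1\le u_{j+1}-u_j\le\lambda$ and $u_{j+B}=u_j+2m$. Picture *cell* $j$ as a rectangle with top side $[u_j,u_{j+1}]$ and bottom side $[u_{j+B},u_{j+B+1}]$. It has cell $j+1$ on its right and cell $j+B$ below it, so the cells tile a cylinder with $B$ columns. Cell $j$ is responsible for the sign conditions with $u_j\le u<u_{j+1}$.

For a given $\mathbf C\in\mathcal S$, colour cell $j$ *black* if $g(u_j),g(u_{j+1})\ge\lambda^2$, and *white* otherwise. A black cell can be handled by a shortcut. In a white cell, the values on the top side nearly determine those on the bottom side. Since $n<2km$, we have $u_j\ge6n$ for $j\ge7kB$, and these cells are black by Lemma 3(4).

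Each column will be processed from the top down. The *front* is the closed curve bounding the unprocessed cells from above. Initially it is the rim of the cylinder.

**Lemma 5** *Suppose that all cells $j\ge7kB$ are black. There is a sequence of moves that processes all cells $j<7kB$, and only cells with $j=O(k^2)$, with the following properties.*

1) *A move processes either a maximal vertical stack of white cells or at most $B$ horizontally consecutive black cells. The top and left sides of its first cell lie on the current front.*
2) *Between moves, the front has at most $17k$ sides. At most one of its vertical sides belongs to no white cell.*

The proof is deferred to the Appendix.

**Proof of the upper bound in Theorem 1.** We verify $\mathbf C\in\mathcal S$ by following the moves of Lemma 5. Between moves we store exactly the variables at the cell corners on the front. A move begins by guessing the missing corners of its cells, and ends by erasing the corners that are no longer on the front. An erased corner belongs to no unprocessed cell, so it is not needed again.

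To *scan* a horizontal side, we guess its interior variables from left to right and confirm its step conditions, keeping at most two interior variables at a time. The two kinds of move proceed as follows.

- For a white stack, we scan all its horizontal sides simultaneously. They are translates of one another by multiples of $2m$, so we can confirm the sign conditions of the stack along the way.
- For black cells, we confirm the sign conditions by shortcuts, and scan those top sides that have not yet been scanned.

No side is scanned twice, because the stacks are maximal and a black move scans only top sides. The top side of every processed cell has been scanned. Hence the verification ends in an accepting state. Within each move we perform the operations in a fixed order.

We now count states over all $\mathbf C\in\mathcal S$. Apart from the stored values, a state is determined by:

- the front before the current move;
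- $B$ bits showing which of its horizontal sides have been scanned;
- the move and the number of operations already performed in it.

Since the front is a curve of at most $17k$ sides, there are $n^{O(1)}2^{O(k)}$ possibilities. The same bound allows us to specify the exceptional vertical side of Lemma 5(2).

A white stack has at most $7k$ cells. Thus only $O(k)$ variables need to be specified: the corners on the front, the corners of the move, and at most two interior variables on each side being scanned. They are related by links of two types.

*Horizontal links.* Suppose $u$ and $u'$ lie on one horizontal side. Given $z(u)$, the number $\nu(u')$ has at most $\lambda+1$ possible values, and

$$
0\le G(u')-G(u)-(u'-u)\nu(u)\le\lambda^2 .
$$

*Vertical links.* Suppose $u$ and $u+2m$ are the ends of a vertical side of a white cell. Either of $z(u)$ and $z(u+2m)$ determines the other once $g(u)$ and $g(u+1)$ are known. Both numbers lie in $[0,6\lambda^2]$ by Lemma 3(3).

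So the value at one end of a link leaves $(2\lambda)^{O(1)}$ choices at the other. The links connect all the variables in question. Indeed, the closed front stays connected when its exceptional side is removed. A white stack is attached to the front along its top side. The bottom sides of a black move are attached at the lower left corner of its first cell, and its top sides lie on the front.

All indices $u$ that occur are $O(n)$, so the first variable has $n^{O(1)}$ possible values. Following a spanning tree of links, we obtain

$$
Z\le n^{O(1)}(2\lambda)^{O(k)}=n^{O(1)}(2m/k)^{O(k)} .
$$

Lemma 4 completes the proof. ■

## 5 Conclusions

For a prescribed completion order, the preemptive unit-time open shop has the linear-size description of [6]. We have shown that its nonpreemptive counterpart has a description of polynomial size only when there are at most logarithmically many machines or a bounded number of jobs per machine. For all $n\ge m\ge2$, Theorem 1 determines the necessary size up to a polynomial. The difficulty comes from the order inequalities, since the rest of system (1) is totally unimodular [6]. Our constants $\gamma_1$ and $\gamma_2$ are far apart, and the exact growth rate for $n=m^2$ remains open.

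## Appendix

**Proof of Lemma 5.** Unroll the cylinder so that position $(x,r)\in\mathbb Z^2$, in column $x$ and row $r$, shows cell $x+rB$. Rows are numbered downwards. Regard the positions with $x+rB<0$ as black and already processed.

Let $h(x)$ be the row of the first unprocessed cell in column $x$. Then $h(x+B)=h(x)-1$. Hence

$$
\eta(x)=h(x-1)-h(x)
$$

has period $B$ and sums to $1$ over a period. On the cylinder, the front has $B$ horizontal sides, and $|\eta(x)|$ vertical sides between columns $x-1$ and $x$.

Call $x$ a *ledge* if $\eta(x)>0$, and give it the colour of cell $(x,h(x))$. We maintain four invariants.

(a) No horizontal side of the front separates two white cells.

(b) At most one vertical side of the front, per period, belongs to no white cell.

(c) The ledges of a period can be listed as $x_1<\dots<x_\tau<x_1+B$ so that $\eta\ge0$ on $[x_1,x_\tau]$.

(d) $\eta(x_1)+\dots+\eta(x_\tau)\le7k+1$.

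Initially the front has a single vertical side, and all four hold.

A move at a white ledge $x$ processes the white cells from $(x,h(x))$ down to the next black cell. By (a), they form a maximal stack. If there are $\ell$ of them, the move transfers $\ell$ units from $\eta(x)$ to $\eta(x')$, where $x'=x+1$.

For a move at a black ledge $x$, let $x'>x$ be the first column such that $h(x')\ne h(x)$ or cell $(x',h(x))$ is white. Then $x'\le x+B$. The move processes the cells of row $h(x)$ in columns $x,\dots,x'-1$, and transfers one unit from $\eta(x)$ to $\eta(x')$.

Both moves satisfy property 1). We choose the move as follows.

*Case 1: $x_1$ is white.* Move at $x_1$.

*Case 2: $x_1$ and $x_\tau$ are black.* Move at $x_\tau$.

*Case 3: $x_1$ is black and $x_\tau$ is white.* Choose $i$ with $x_i$ black and $x_{i+1}$ white. If cell $(x_{i+1},h(x_i))$ is white, move at $x_i$. Otherwise move at $x_{i+1}$. In the latter event the stack has at most $h(x_i)-h(x_{i+1})=\eta(x_{i+1})$ cells.

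Every new horizontal side of the front belongs to a black cell, so (a) is preserved.

For (b), a white move creates only sides of white cells. A black move at $x$ can create only one vertical side, namely the left side of cell $(x',h(x))$, where heights are taken before the move. If $h(x')>h(x)$, that cell is already processed and no side is created. If $h(x')=h(x)$, it is white. Otherwise $x'$ is the next ledge. In Case 3 the cell is then white by our choice. In Case 2 we get $x'=x_1+B$ and $\eta\ge0$ everywhere. The front then has a single vertical side both before and after the move, and $\eta$ is unchanged.

For (c), set aside this last situation. Each move transfers an amount from a ledge $x$ to some $x'$ with $x<x'<x_1+B$, and $\eta$ vanishes strictly between them. Only Case 1 can make $\eta(x)$ negative, and then $x=x_1$ is the left end of the list. Hence the positive entries still lie in an interval that contains no negative entry.

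The sum in (d) can increase only when Case 1 makes $\eta(x_1)$ negative. The new list of ledges then begins at $x_1+1$ and ends at some $x^*<x_1+B$. With the new heights, the sum equals $h(x_1)-h(x^*)$. The cell above $(x_1,h(x_1))$ is white, so

$$
x_1+h(x_1)B<(7k+1)B,\qquad\text{while}\qquad x^*+h(x^*)B\ge0 .
$$

It follows that $h(x_1)-h(x^*)\le7k+1$, which is (d).

By (d), the front has at most $B+(7k+1)+7k\le17k$ sides. Together with (b), this gives property 2).

We stop once all cells $j<7kB$ are processed. Until then the front contains a corner $u_j$ with $j<7kB$. Each side changes the corner index by at most $B$, so only cells with index $O(k^2)$ are reached. Every move processes a new cell, and the procedure therefore terminates. ■
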